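# Model Selection for Sinusoids in Unknown Weakly Dependent Noise: False Alarm Control and, for Regular Noise, Optimal Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We estimate the number of sinusoids in stationary noise of unknown law, which may be colored, non-Gaussian and nonlinear. The number of sinusoids is fixed, their amplitudes are bounded, and the dependence in the noise decays faster than any power of the lag. We construct one estimator, based on a nonlinear filter learned from the record itself, for which the extreme value penalty of white Gaussian noise asymptotically controls the false alarm rate under every such noise. Neither a density nor moments are needed. Suppose in addition that the noise has a regular score process and that the frequencies are at least $2(\ln n)^7/n$ from each other and from $0$ and $\pi$. We then find the limit law of the estimated order. A sinusoid becomes detectable at squared amplitude $4\ln n/(nJ(\omega))$, where $J$ is the spectral density of the score. A matching lower bound shows that no estimator, even one that knows the noise law, has a better asymptotic tradeoff between false alarms and missing a sinusoid of unknown frequency.**

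***Index Terms*—sinusoids in noise, colored noise, non-Gaussian noise, Fisher information, extreme value theory, adaptive detection.**

## I. Introduction

A rule for counting sinusoids in a record of length $n$ should rarely report one that is absent, and should find those present at the smallest possible amplitude. For white Gaussian noise of variance $\sigma^2$, Nadler and Kontorovich [16] used extreme value theory to derive a penalty of the form

$$C_n=\ln n+\tfrac12\ln\ln n+\text{const},$$

which detects a sinusoid once its squared amplitude exceeds about $4\sigma^2\ln n/n$. They argued that this penalty also suits non-Gaussian white noise, observed that it fails in correlated noise, and posed the construction of sharp criteria for that case as an open problem.

Whitening the data and reusing the Gaussian criterion addresses the false alarms. It does not determine how weak a detectable sinusoid can be, because that limit is not a function of the power spectrum.

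In this paper we treat both questions for weakly dependent noise. The relevant quantity is a function $J(\omega)$ that we call the Fisher information spectrum. For a fixed number of sinusoids of bounded amplitude, we prove three results.

1. One estimator, given no information about the noise, asymptotically controls the false alarm rate. It finds all resolved sinusoids whose squared amplitudes exceed $4\ln n/(nJ(\omega))$ by a fixed factor.
2. For noise with a regular score and resolved frequencies, the estimated order converges to a sum of independent Bernoulli variables, one per sinusoid, and a Poisson number of false alarms.
3. For such noise, the resulting probability of missing a sinusoid of unknown frequency is asymptotically optimal, even among estimators that know the noise law.

Section II states the problem and reviews earlier work. Section III presents the estimator and the theorems, and Section IV evaluates the threshold for specific models. Section V discusses the limitations. The theorems are proved in the appendix.

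## II. Detection of Sinusoids in Noise of Unknown Law

### A. Problem Formulation

For $t=1,\dots,n$ we observe

$$x_t=\mu_t+\xi_t,\qquad \mu_t=\sum_{j=1}^K a_j\sin(\omega_jt+\phi_j). \tag{1}$$

The order $K$ and the law of the strictly stationary real process $\xi$ are unknown and fixed. The amplitudes $a_j\ge0$, frequencies $\omega_j\in[0,\pi]$ and phases may vary with $n$, provided the amplitudes stay bounded. Write

$$L=\ln n,\qquad \Delta=L^7/n.$$

The frequencies are *resolved* if they are at least $2\Delta$ from each other and from $0$ and $\pi$.

The *size* of a function on $\mathbb R^l$ is the larger of its supremum norm and its Lipschitz constant for the $\ell_1$ distance. Our dependence condition is of the type introduced in [6].

**Definition 1:** The noise is *weakly dependent* if for every $A>0$ there is a $C_A$ such that, for all $l,\tau\ge1$ and all $F,G$ of size at most one,

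$$\big|\operatorname{Cov}\big(F(\xi_{1-l},\dots,\xi_0),\,G(\xi_\tau,\dots,\xi_{\tau+l-1})\big)\big|\le C_A\,l\,\tau^{-A}. \tag{2}$$

Strong mixing faster than any power implies (2). So does approximation by functions of an i.i.d. sequence $\varepsilon$. It suffices that $\mathbb E\min(1,|\xi_t-\xi_t^{(k)}|)=O(k^{-A})$ for every $A$, uniformly in $t$, where $\xi_t^{(k)}$ depends only on $\varepsilon_{t-k},\dots,\varepsilon_{t+k}$.

### B. Previous and Related Work

A first line of work uses least squares or the ordinary periodogram. Kavalieris and Hannan [10] obtained consistent order estimates in colored noise. Davis and Mikosch [5] proved a Gumbel limit for the largest periodogram ordinate at the Fourier frequencies in non-Gaussian noise. Lin and Liu [14] extended it to nonlinear processes and estimated spectra. Sharp detection boundaries are known in white Gaussian noise [2], [9].

A second line improves detection by transforming the data. Examples are locally optimal detectors for dependent noise [17], parametric detectors for colored non-Gaussian noise [11], and the Laplace periodogram [13]. Closest in spirit is the recent work of Zschetzsche *et al.* [18], who learn a transformation that maximizes a linearized Fisher information. The idea of learning the score goes back to adaptive estimation [1], [12].

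Classical adaptive theory concerns signals of bounded total energy. An unknown frequency requires energy of order $\ln n$ and tail probabilities of order $1/n$. To our knowledge, neither a lower bound nor an adaptive estimator attaining it was available in this range for general dependent noise.

We borrow several tools. Eq. (3) below is a frequency-dependent form of Huber's variational definition of Fisher information [8]. Spectra of exponential transforms of a time series appear in [7]. Lemma 2 follows the smooth-maximum approach to Gaussian approximation in [3]. The truncated second moment at the end of the appendix is the standard Gaussian argument [9].

## III. Main Results

Throughout, $\Phi$ is the standard normal distribution function and $^*$ denotes conjugate transpose. Spectral densities are normalized so that white noise has spectral density equal to its variance.

### A. The Fisher information spectrum

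A *test function* is a smooth complex function of finitely many real variables that is bounded together with each of its derivatives. Given a test function $g$, let $f_g$ be the spectral density of the process $g(\xi_{t-k},\dots,\xi_{t+k})$, and put

$$b_g(\omega)=\sum_{j=-k}^k\mathbb E[\partial_jg]\,e^{i\omega j}.$$

To first order, the filter $g$ multiplies a weak tone of frequency $\omega$ by $b_g(\omega)$, and its output noise has spectrum $f_g$. We define

$$J(\omega)=\sup_g\,\{2\operatorname{Re}b_g(\omega)-f_g(\omega)\}. \tag{3}$$

Optimizing over scalar multiples of $g$ shows that $J$ is the best achievable ratio $|b_g|^2/f_g$. A small multiple of $\arctan\xi_0$ shows that $\inf J>0$. The value $\infty$ is allowed. It occurs for integer-valued noise, as $g=\sin(2\pi\xi_0)$ shows.

**Definition 2:** Weakly dependent noise is *regular* if $\mathbb E|\xi_0|^p<\infty$ for some $p>0$ and there is a real *score process* $s_t$, jointly stationary with $\xi_t$, such that:

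(R1) $\mathbb E[\partial g/\partial\xi_t]=\mathbb E[s_tg]$ for every $t$ and every test function $g$ of finitely many noise samples.

(R2) All moments of $s_0$ are finite.

(R3) For every $A$ there is a $B\ge1$ such that, for each $k\ge2$, some real function $\psi$ of size at most $k^B$ satisfies
$$\|s_0-\psi(\xi_{-k},\dots,\xi_k)\|_{L^2}\le Bk^{-A}.$$

For regular noise, $J$ is the spectral density of $s_t$ (Lemma 3). Section IV gives examples.

### B. A new model selection criterion

Set
$$q=\lceil L\rceil,\quad \ell=\lfloor n/L^5\rfloor,\quad m=\lfloor L^{1/3}\rfloor,\quad R=2^m,\quad H=\lfloor n^{1/100}\rfloor,$$
and let $I_j=\{1+jq\ell,\dots,n-jq\ell\}$.

Define two tapers $h'$ and $h$ by convolving the indicators of $I_1$ and $I_4$, respectively, $q$ times with the uniform distribution on $\{-\ell,\dots,\ell\}$. Then $h'$ is supported in $I_0$ and equals one on $I_2$, while $h$ is supported in $I_3$ and equals one on $I_5$. With $t_0=(n+1)/2$, write

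$$\mathcal Fy(\omega)=n^{-1/2}\sum_th_ty_te^{-i\omega(t-t_0)}.$$

Let $\Omega$ be the set of multiples of $2\pi/(nq^2)$ in $[\Delta,\pi-\Delta]$.

*Step 1: Pilot fit.* Expand $h'_te^{ix_t/L}$ as $\sum_{j=0}^{n-1}c_je^{2\pi ijt/n}$. Delete the terms with $|c_j|\le n^{-2/5}$ and call the result $\hat y_t$. On $I_2$, put $\hat\mu_t=L\operatorname{Arg}\hat y_t$.

*Step 2: Nonlinear features.* Let
$$\Theta=\{\theta\in R^{-1}\mathbb Z^{2m+1}:\max_j|\theta_j|\le R\},$$
so that $|\Theta|=n^{o(1)}$. Form the vectors $\hat Y_t\in\mathbb C^\Theta$ with entries

$$\hat Y_{t,\theta}=\exp\Big(i\sum_{j=-m}^m\theta_j(x_{t+j}-\hat\mu_{t+j})\Big).$$

Let $\bar Y$ be their average over $I_3$. For $0\le\tau\le H$, let $\hat\Gamma_\tau$ be the average of $\hat Y_{t+\tau}\hat Y_t^*-\bar Y\bar Y^*$ over $t\in I_3$, and let $\hat\Gamma_{-\tau}=\hat\Gamma_\tau^*$. Put

$$\hat F(\omega)=\sum_{|\tau|\le H}\hat\Gamma_\tau e^{-i\omega\tau},\qquad \hat b_\theta(\omega)=i\bar Y_\theta\sum_j\theta_je^{i\omega j}.$$

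*Step 3: Test statistic.* For $\omega\in\Omega$ compute $\hat w=(\hat F+R^{-1}\mathrm{Id})^{-1}\hat b$ and

$$T(\omega)=\frac{|\hat w^*(\mathcal F\hat Y+\hat b\,\mathcal F\hat\mu)|^2}{\max(\hat w^*\hat F\hat w,\,R^{-1})}. \tag{4}$$

Set $T=0$ if any of these quantities is undefined.

*Step 4: Order estimate.* Given $\alpha>0$, let

$$C_n(\alpha)=\ln n+\tfrac12\ln\ln n-\tfrac12\ln(12\alpha^2/\pi). \tag{5}$$

The estimate $\hat k$ is the largest number of points of $\Omega$, pairwise at least $\Delta$ apart, at which $T>C_n(\alpha)$.

A nonlinear filter applied to a strong sinusoid creates harmonics, which would be counted as further sinusoids. Subtracting the pilot fit prevents this, and the term $\hat b\,\mathcal F\hat\mu$ restores the subtracted signal linearly. With the FFT, the procedure takes $n^{1+o(1)}$ arithmetic operations.

**Remark:** Eq. (5) is the penalty of [16] with $2\alpha$ in place of $\alpha$. The two-sided union bound used there costs an avoidable factor of two, since a phase shift by $\pi$ already reverses the sign of the field. Our constant agrees with Davies' bound [4].

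### C. The distribution of the estimated order

**Theorem 1:** *Let the noise in (1) be weakly dependent, with $K$ fixed and bounded amplitudes.*

*(i) For arbitrary frequencies,*
$$\limsup_{n\to\infty}\Pr[\hat k>K]\le1-e^{-\alpha}.$$

*(ii) Suppose that the frequencies are resolved, that $\omega_j\to\omega_j^\infty$, and that*
$$\liminf_{n\to\infty}\frac{na_j^2}{4\ln n}>\frac1{J(\omega_j^\infty)}\qquad\text{for every }j.$$
*Then $\Pr[\hat k\ge K]\to1$.*

For regular noise we can describe the transition itself.

**Theorem 2:** *Let the noise be regular, with $K$ fixed, bounded amplitudes and resolved frequencies. Put $d_j=a_j\sqrt{nJ(\omega_j)/2}$, and suppose that*
$$d_j-\sqrt{2\ln n}\to z_j\in[-\infty,\infty].$$
*Then*

$$\hat k\ \xrightarrow{d}\ \sum_{j=1}^K\operatorname{Bernoulli}(\Phi(z_j))+\operatorname{Poisson}(\alpha), \tag{6}$$

*with independent summands.*

In particular, the false alarm rate for $K=0$ tends to $1-e^{-\alpha}$ under every regular noise. The intuition is that (4) behaves like the normalized periodogram of the same signal in Gaussian noise of spectrum $1/J$.

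### D. Optimality

**Theorem 3:** *Let the noise be regular, let $\mathcal B\subset(0,\pi)$ be a fixed interval of positive length, and let $0\le d_n=O(\sqrt{\ln n})$. Let $P_0$ be the law of the record for an arbitrary deterministic signal. Let $P_1$ be its law after adding*
$$d_n\sqrt{\frac{2}{nJ(\omega)}}\,\sin(\omega t),$$
*where $\omega$ is uniform over the Fourier frequencies $2\pi j/n$ in $\mathcal B$. Then, uniformly over all events $E$,*

$$P_1(E)\ge\Phi\big(\sqrt{2\ln n}-d_n\big)\,P_0(E)-o(1). \tag{7}$$

To apply this, let the signal under $P_0$ consist of $K-1$ sinusoids, and let $d_n-\sqrt{2\ln n}\to z$. Consider any estimator $\tilde k$, which may use the noise law and the parameters of those $K-1$ sinusoids. If $P_0[\tilde k>K-1]\le1-e^{-\alpha}+o(1)$, then (7) gives

$$\liminf P_1[\tilde k<K]\ge e^{-\alpha}\Phi(-z).$$

When the $K-1$ sinusoids satisfy Theorem 2 with $z_j=\infty$, our estimator attains this bound, because all but a vanishing fraction of the added frequencies are resolved. Ignorance of the noise law therefore costs nothing asymptotically, even inside the transition window.

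## IV. Theoretical Performance Analysis

### A. Signal Detection Thresholds

*Linear noise.* Let $\xi_t=\sum_kc_k\varepsilon_{t-k}$, with inverse filter $\varepsilon_t=\sum_k\tilde c_k\xi_{t-k}$. Both filters may be two-sided, and both decay faster than any power. The innovations are i.i.d., with a finite moment of some positive order and an absolutely continuous density $p_\varepsilon>0$. Assume that $\varphi=-p_\varepsilon'/p_\varepsilon$ is a Lipschitz function plus a finite step function, and that $\varphi(\varepsilon_0)$ has all moments. Gaussian, Laplace, Student and Cauchy innovations qualify.

Truncating the filter gives (2). Integration by parts in the innovations gives (R1) and (R2) with $s_t=\sum_k\tilde c_k\varphi(\varepsilon_{t+k})$. For (R3), truncate both occurrences of the inverse filter at lag $k/2$, clip $\varphi$ at height $k$, and smooth its jumps on a scale that is a sufficiently high power of $1/k$. Hence

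$$J(\omega)=\mathbb E[\varphi(\varepsilon_0)^2]\,\Big|\sum_k\tilde c_ke^{-i\omega k}\Big|^2. \tag{8}$$

With Laplace innovations, the threshold is 3 dB below that of Gaussian noise with the same spectrum. For i.i.d. standard Cauchy noise it is $a^2=8\ln n/n$.

*Nonlinear noise.* Let
$$\xi_t=\gamma(\xi_{t-1})+\sigma(\xi_{t-1})\varepsilon_t$$
with standard Gaussian innovations. Assume that $\gamma$ and $\sigma$ have bounded first and second derivatives, that $\inf\sigma>0$, and that $\sup\gamma'^2+\sup\sigma'^2<1$. This includes ARCH(1) noise of finite variance.

The recursion contracts in $L^2$, so its stationary solution satisfies (2). Differentiating the two transition densities that contain $\xi_t$ gives

$$s_t=\frac{\varepsilon_t}{\sigma(\xi_{t-1})}-\frac{\gamma'(\xi_t)\varepsilon_{t+1}+\sigma'(\xi_t)(\varepsilon_{t+1}^2-1)}{\sigma(\xi_t)}.$$

This has all moments and is a function of three samples with polynomially bounded gradient. Clipping its arguments and its value gives (R3). Its spectral density is

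$$J(\omega)=\mathbb E\,\frac{|1-\gamma'(\xi_0)e^{i\omega}|^2+2\sigma'(\xi_0)^2}{\sigma(\xi_0)^2}. \tag{9}$$

### B. Comparison with Gaussian Noise

**Proposition:** *Let the noise be regular, with a finite moment of order above two and spectral density $f$. Then $J\ge1/f$, with equality at all frequencies if and only if the noise is Gaussian.*

*Proof:* By truncation and (2), the autocovariances $c_\xi(\tau)$ decay faster than any power. By truncation and (R1), $\mathbb E[\xi_ts_u]=\mathbf 1_{t=u}$. The cross-spectrum of $\xi$ and $s$ is thus one, and Cauchy–Schwarz gives $fJ\ge1$.

The process $\xi_t-\mathbb E\xi_t-\sum_uc_\xi(t-u)s_u$ has spectral density $f(fJ-1)$. If this vanishes, then for every test function $g$,
$$\mathbb E[(\xi_t-\mathbb E\xi_t)g]=\sum_uc_\xi(t-u)\,\mathbb E[\partial_ug].$$
For complex exponentials $g$, this is the differential equation of the Gaussian characteristic function. Conversely, Gaussian noise with smooth positive $f$ is covered by (8), which gives $J=1/f$. □

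Within this class, Gaussian noise is therefore the unique worst case for a given spectrum. For $f\equiv\sigma^2$ we recover the threshold of [16].

## V. Summary and Discussion

For weakly dependent noise of unknown law, the extreme value penalty controls false alarms once the periodogram is replaced by (4). For regular noise and resolved frequencies, this criterion is asymptotically optimal, and its limiting performance depends on the noise only through $J$.

The results are asymptotic. The tuning parameters were chosen for the proofs, and we make no claim about short records. Detection of unresolved frequencies, a growing number of sinusoids, and long-memory noise are not covered. For noise that is not regular, Theorem 1 gives a sufficient amplitude, but we have not proved it necessary.

## Appendix

Lemmas 1 and 2 give a tail bound and a Gaussian approximation under (2). Lemma 3 shows that our features achieve the gain $J$. Lemmas 4 and 5 reduce $\hat k$ to a count of peaks of a Gaussian process, which yields Theorems 1 and 2. Theorem 3 rests on Lemma 6, which approximates a shift of the noise by an exponential tilt.

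A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event has *overwhelming probability* if its complement has negligible probability. The positive constants $c,C$ do not depend on $n$.

### A. Sums of weakly dependent variables

Call $S=n^{-1/2}\sum_{t=1}^nX_t$ *admissible* if each $X_t$ is a real centered function of the noise samples within distance $n^{1/50}$ of $t$, bounded by $n^{1/50}$ and of size at most $n^C$. Put
$$v(S)=\frac1n\sum_{t,u}|\operatorname{Cov}(X_t,X_u)|.$$
Covariances at lags above $3n^{1/50}$ are negligible by (2), so always $v(S)=O(n^{3/50})$.

**Lemma 1:** *For admissible $S$, all $y\ge1/n$ and every $A$,*
$$\Pr[|S|>y]\le4\exp\Big(-\frac{cy^2}{v(S)+yn^{-1/3}}\Big)+O(n^{-A}).$$

*Proof:* Split $S$ into blocks $U_j$ of $\lceil n^{1/10}\rceil$ terms, so that $|U_j|\le n^{-1/3}$. The odd blocks depend on stretches of noise at least $n^{1/10}/2$ apart. Apply (2) once per block. The characteristic function of their sum then differs at $u$ by $O((1+u^2)n^{-A})$ from that of a sum of independent copies.

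We may assume $y<n$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one for $y/2\le|x|\le n$ and vanishes for $|x|\le y/4$ and $|x|\ge2n$. It can be chosen with $\int(1+u^2)|\hat\chi(u)|\,du\le n^C$.

By Fourier inversion, the probability that the odd sum exceeds $y/2$ in modulus is at most the probability that the independent sum exceeds $y/4$, plus a negligible term. Bernstein's inequality bounds the latter probability. The even blocks are treated in the same way. □

**Lemma 2:** *Let $S=(S_a)$ consist of at most $n^C$ admissible sums, each with $\max_t\sum_u|\operatorname{Cov}(X_t,X_u)|\le n^{1/50}$. Let $Z$ be a centered Gaussian vector whose covariances differ from those of $S$ by at most $\eta$. Let $f$ be smooth, with $|f|\le1$ and*
$$M_j=\sup\sum_{a_1,\dots,a_j}|\partial_{a_1}\cdots\partial_{a_j}f|\le L^C\qquad(j=1,2,3).$$
*Then $|\mathbb Ef(S)-\mathbb Ef(Z)|\le M_2\eta+o(1)$.*

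*Proof:* Alternate long blocks of $\lceil n^{1/10}\rceil$ terms with short blocks of $\lceil n^{1/25}\rceil$ terms. In each coordinate, the short blocks together have $v=O(n^{-1/25})$. By Lemma 1 they contribute at most $n^{-1/100}$ to every coordinate with overwhelming probability. Deleting them changes $\mathbb Ef(S)$ by $o(1)$ and, by Cauchy–Schwarz, each covariance by $O(n^{-1/100})$.

Replace the long block vectors, from last to first, by independent Gaussian vectors with the same covariances. At each step expand $f$ to second order. The expected differences of the first and second order terms are sums of polynomially many covariances. Each pairs a function of the earlier blocks with a function of the current block, both of polynomial size. They are negligible by (2).

Each block is $O(n^{-0.38})$ in every coordinate. The third order remainders, including the Gaussian ones, therefore total $O(L^Cn^{0.9-1.14})=o(1)$.

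Finally, Gaussian interpolation shows that changing each covariance by at most $\eta+O(n^{-1/100})$ changes the expectation by at most $M_2\eta+o(1)$. □

### B. The gain of the filter

Let $Y_t$ be the feature vector of Step 2 with $\xi$ in place of $x-\hat\mu$. Let $\Gamma_\tau$ and $F$ be its autocovariances and spectral density matrix. Let $b$ be $\hat b$ with $\mathbb EY_0$ in place of $\bar Y$. Define

$$w=(F+R^{-1}\mathrm{Id})^{-1}b,\qquad \beta=w^*b,\qquad V=w^*Fw,$$
$$V_+=\max(V,R^{-1}),\qquad J_n=\beta^2/V_+.$$

Each feature has size at most $R$, so (2) gives

$$\sum_\tau(1+|\tau|)\|\Gamma_\tau\|\le n^{o(1)}. \tag{10}$$

Thus $F,b,w,V,J_n$ and $w/\sqrt{V_+}$ are bounded by $n^{o(1)}$ and have Lipschitz constants at most $n^{o(1)}$ in $\omega$. Also $V\le\beta$, and

$$\beta=\max_{\mathbf c\in\mathbb C^\Theta}\{2\operatorname{Re}\mathbf c^*b-\mathbf c^*F\mathbf c-R^{-1}\|\mathbf c\|^2\}. \tag{11}$$

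**Lemma 3:** *(a) For weakly dependent noise and large $n$, we have $J_n\ge\beta\ge c$. If $\omega_n\to\omega$, then $\liminf J_n(\omega_n)\ge J(\omega)$.*

*(b) For regular noise, $J$ is the spectral density $f_s$ of the score and is smooth. Moreover $V_+=V$ for large $n$, and $J_n=J+O(L^{-2})$ uniformly in $\omega$.*

*Proof:* Let $g$ be a function of $2k+1$ variables, $k\le m$, of size $M$. Compose each argument with the $2\pi R$-periodic triangular wave that is the identity on $[-\pi R/2,\pi R/2]$. Then take the Fejér mean of degree $R^2$ in each variable.

The result $g_R$ is a combination $\mathbf c^*Y_0$ of features. It has size at most $M$, and $\|\mathbf c\|\le M$ by Parseval's identity. The rescaled Fejér kernel has first absolute moment $O(\ln R/R)$, so

$$|g_R-g|\le CM(2k+1)\ln R/R\quad\text{on }[-R,R]^{2k+1}. \tag{12}$$

(a) For a fixed test function $g$, the functions $g_R$ and their first derivatives converge pointwise and boundedly to those of $g$. By (2) and dominated convergence, $b_{g_R}\to b_g$ and $f_{g_R}\to f_g$ uniformly. Eq. (11) gives
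$$\beta\ge2\operatorname{Re}b_g-f_g-o(1)$$
uniformly in $\omega$. A small multiple of $\arctan$ yields $\beta\ge c$. Hence $V_+\le\beta$ and $J_n\ge\beta$ for large $n$. Continuity of $b_g$ and $f_g$ gives the last claim.

(b) By (R1), the cross-spectrum of the output of $g$ with $s$ is $b_g$. Therefore

$$2\operatorname{Re}b_g-f_g=f_s-f_{g-s},\qquad |b_g|^2\le f_sf_g, \tag{13}$$

where $f_{g-s}$ is the spectral density of the difference. In particular $\beta\le J\le f_s$.

Suppose that $\psi$ has window $[-k,k]$ and size at most $k^B$, and that $e_t=s_t-\psi(\xi_{t-k},\dots,\xi_{t+k})$ has $L^2$ norm $O(k^{-A})$. Then

$$\sum_\tau|\operatorname{Cov}(e_0,e_\tau)|=O(k^{1-2A}). \tag{14}$$

For $|\tau|\le8k$ this follows from Cauchy–Schwarz. For larger lags, replace $s$ by its approximation (R3) with window $\lfloor|\tau|/4\rfloor$ and exponent $2A+2$, and apply (2). This bounds the covariance by $O(|\tau|^{-2A-2})$. The same argument shows that the autocovariances of $s$ decay faster than any power, so $f_s$ is smooth.

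Now take $\psi$ from (R3) with $k=m$ and $A=4$. By (12) and $\Pr[|\xi_0|>R]=O(R^{-p})$, the function $\psi_R$ is also within $O(m^{-4})$ of $s_0$ in $L^2$. Eqs. (11), (13) and (14) give
$$\beta\ge f_s-O(m^{-7})-m^{2B}/R=f_s-O(L^{-2}).$$
Hence $J=f_s$. The inequality in (13), applied to $w^*Y_0$, gives $V\ge\beta^2/J\ge c$. So $V_+=V$ and $\beta\le J_n\le J$. □

### C. Reduction to a Gaussian process

For $j=1,2$, put
$$W_j(\lambda)=\frac1n\sum_th_t^je^{-i\lambda(t-t_0)},\qquad \rho(u)=\frac{\sin(u/2)}{u/2}.$$
The taper differs from one on a fraction $O(L^{-4})$ of the record, so

$$W_j(\lambda)=\rho(n\lambda)+O(L^{-4})\qquad(|\lambda|\le\pi). \tag{15}$$

Its construction also gives $|W_1(\lambda)|\le(\pi/(2\ell|\lambda|))^q$ for $|\lambda|\le\pi$. Thus $W_1$ is negligible at distance at least $\Delta/3$ from $2\pi\mathbb Z$, and the same holds for the transform of $h'$. By convolution, $W_2$ is negligible at distance at least $\Delta$.

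Define
$$N(\omega)=\frac{w^*\mathcal F(Y-\mathbb EY)}{\sqrt{V_+}},\qquad X(\omega)=\sqrt{J_n}\,\mathcal F\mu+N.$$

**Lemma 4:** *With overwhelming probability, uniformly on $\Omega$,*
$$\sqrt T=(1+O(n^{-1/4}))\,|X|+O(n^{-1/4}).$$

*Proof:* For a sequence $y$ on $I_2$, let $\|y\|_*$ be the infimum of $\sum_l|c_l|$ over all representations $y_t=\sum_lc_le^{i\lambda_lt}$ with real $\lambda_l$. This norm dominates the supremum norm, is submultiplicative, and is invariant under conjugation.

*The pilot fit.* Let $\kappa=\mathbb Ee^{i\xi_0/L}$, which tends to one. We have

$$h'_te^{ix_t/L}=\kappa h'_te^{i\mu_t/L}+h'_te^{i\mu_t/L}(e^{i\xi_t/L}-\kappa). \tag{16}$$

The Taylor series writes $e^{\pm i\mu_t/L}$ as a sum of exponentials of total coefficient mass at most 2. The terms of order at most $q$ involve at most $(2q+1)^K$ frequencies, and the rest have negligible mass. So all but $n^{o(1)}$ Fourier coefficients of the first term of (16) are negligible.

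Lemma 1, applied on a polynomially fine grid, gives with overwhelming probability
$$\sup_\lambda\Big|\frac1n\sum_th'_t(e^{i\xi_t/L}-\kappa)e^{-i\lambda t}\Big|=O(Ln^{-1/2}).$$
All coefficients of the second term of (16) are then $O(Ln^{-1/2})$. Step 1 therefore deletes every coefficient whose signal part is negligible, and recovers each of the others to within $2n^{-2/5}$. On $I_2$,
$$\hat y_t=\kappa e^{i\mu_t/L}(1+e_t),\qquad \|e\|_*\le n^{-2/5+o(1)}.$$
Expanding $\ln(1+e_t)$ in a power series gives a real sequence $r$ with

$$\hat\mu=\mu+L\operatorname{Arg}\kappa-r,\qquad \|r\|_*\le n^{-2/5+o(1)}. \tag{17}$$

The constant $L\operatorname{Arg}\kappa$ contributes negligibly to $\mathcal F\hat\mu$ on $\Omega$. In the features it acts as a fixed diagonal unitary matrix, under which (4) is invariant. We may therefore compute the features from $\xi+r$.

*Linear response.* We have
$$\hat Y_{t,\theta}=Y_{t,\theta}+iY_{t,\theta}\sum_j\theta_jr_{t+j}+O(n^{-4/5+o(1)}).$$
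The remainder contributes at most $n^{-3/10+o(1)}$ to $\mathcal F\hat Y$. By Lemma 1 and (10), with overwhelming probability $\|\mathcal F(Y-\mathbb EY)\|\le n^{o(1)}$ at all real frequencies.

In the linear term, split $Y$ into its mean and its centered part. Expanding $r$ in exponentials shows that the centered part contributes at most $n^{o(1)}\|r\|_*$. Since $\sum_t|h_{t+j}-h_t|\le2|j|$, the mean contributes $b\,\mathcal Fr+O(n^{-1/2})$. Finally, $\mathcal F(\mathbb EY)$ is negligible on $\Omega$. Thus

$$\mathcal F\hat Y=\mathcal F(Y-\mathbb EY)+b\,\mathcal Fr+O(n^{-3/10+o(1)}). \tag{18}$$

*The estimated filter.* Replacing $\hat Y$ by $Y$ changes each average in Step 2 by at most $n^{-2/5+o(1)}$. By Lemma 1, the resulting averages are within $n^{-0.45}$ of their expectations with overwhelming probability. The lags above $H$ contribute negligibly to $F$. Hence $\hat b-b=O(n^{-2/5+o(1)})$, and the errors in $\hat F$, $\hat w$, $\hat w^*\hat b$ and $\hat w^*\hat F\hat w$ are $O(n^{-0.39+o(1)})$.

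By (17) and (18), the expression inside the modulus in (4) is
$$\hat w^*\mathcal F(Y-\mathbb EY)+\hat w^*\hat b\,\mathcal F\mu+\hat w^*(b-\hat b)\mathcal Fr+O(n^{-3/10+o(1)}).$$
The third term is $O(n^{-3/10+o(1)})$, because $|\mathcal Fr|\le n^{1/10+o(1)}$. Since $\beta\ge c$ and $V_+\ge1/R$, the lemma follows. □

Let $\zeta=(\zeta_1+i\zeta_2)/\sqrt2$, where $\zeta_1,\zeta_2$ are independent centered stationary Gaussian processes with covariance $\rho$. Put $\sigma_n=\sqrt{V/V_+}\le1$ and

$$G(\omega)=\sqrt{J_n(\omega)}\,\mathcal F\mu(\omega)+\sigma_n(\omega)\zeta(n\omega).$$

Let $k_G(y)$ be the largest number of $\Delta$-separated points of $\Omega$ at which $|G|>y$.

**Lemma 5:** *For each fixed integer $\nu\ge1$ and $y=\sqrt{C_n(\alpha)}$,*
$$\Pr[k_G(y+C/L)\ge\nu]-o(1)\le\Pr[\hat k\ge\nu]\le\Pr[k_G(y-C/L)\ge\nu]+o(1).$$

*Proof:* Write $D=\mathcal F(Y-\mathbb EY)$. Summing over lags, and using (10) and the bound on the variation of $h$, gives
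$$\mathbb E[D(\omega)D(\omega')^*]=F(\omega)W_2(\omega-\omega')+O(n^{-1+o(1)}).$$
If $|\omega-\omega'|\ge\Delta$, then $W_2$ is negligible. Otherwise the Lipschitz bounds after (10) apply. In both cases
$$\mathbb E[N(\omega)\overline{N(\omega')}]=\sigma_n(\omega)\sigma_n(\omega')W_2(\omega-\omega')+O(n^{-1/3}).$$
The same calculation without conjugation involves $W_2(\omega+\omega')$, which is negligible on $\Omega$. By (15), the real and imaginary parts of $X$ and $G$ have the same means, and covariances that differ by $O(L^{-4})$.

Use the coordinates $z_a=\operatorname{Re}(e^{-i\phi}X(\omega))$, where $a=(\omega,\phi)$ and $\phi$ runs over $n$ equally spaced phases. Their centered parts satisfy the hypotheses of Lemma 2. Maximizing over $\phi$ recovers $|X(\omega)|$ up to a factor $1+O(n^{-2})$.

Let $\mathcal A$ range over the sets of $\nu$ coordinates whose frequencies are $\Delta$-separated. The event of interest is an exceedance by
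$$\Psi=\max_{\mathcal A}\min_{a\in\mathcal A}z_a.$$
There are polynomially many sets $\mathcal A$. So for $\lambda=CL^2$ with $C$ large, the function
$$\tilde\Psi=\frac1\lambda\ln\sum_{\mathcal A}\Big(\sum_{a\in\mathcal A}e^{-\lambda z_a}\Big)^{-1}$$
is within $1/L$ of $\Psi$. It is a composition of two log-sum-exp maps, so the absolute values of its derivatives of order $j\le3$ sum to $O(\lambda^{j-1})$.

Compose $\tilde\Psi$ with a smooth step of width $1/L$. The result has $M_2=O(L^3)$ and $M_3=O(L^5)$. Lemma 2 with $\eta=O(L^{-4})$, together with Lemma 4, proves the claim. □

### D. Proof of Theorems 1 and 2

We use the following classical result [15]. Let $\zeta_1,\zeta_2$ be independent centered stationary Gaussian processes whose covariance is $1-\lambda_2u^2/2+O(u^4)$ near zero and $o(1/\ln u)$ at infinity. The upcrossings of level $y$ by $|\zeta|$ have intensity
$$\sqrt{\lambda_2/\pi}\;y\,e^{-y^2}.$$
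With time rescaled by this intensity, they converge to a unit Poisson process as $y\to\infty$.

Here $\lambda_2=1/12$. For any $y=\sqrt{C_n(\alpha)}+O(1/L)$, the expected number of upcrossings in $[0,\pi n]$ tends to $\alpha$. By Lemma 5 it suffices to prove both theorems for $k_G(y)$ at every such level.

Let $U_j=[\omega_j-\Delta/3,\omega_j+\Delta/3]$ and $U=\bigcup_jU_j$. On $\Omega$, up to a negligible error and for suitable phases $\phi_j'$,

$$\mathcal F\mu(\omega)=\sum_j\frac{a_j\sqrt n}{2}\,e^{i\phi_j'}W_1(\omega-\omega_j). \tag{19}$$

In particular, the mean of $G$ is negligible outside $U$.

*Noise peaks.* Let $\Pi(y)$ be the largest number of $\Delta$-separated points of $\Omega\setminus U$ with $|\zeta(n\omega)|>y$. The following hold with probability tending to one.

- No integer $u\in[0,\pi n]$ has $|\zeta(u)|>y$, since $ne^{-y^2}\to0$. So every excursion above $y$ has length at most one.
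- At each of the levels $y$ and $y+1/L$, the upcrossings are more than $2n\Delta$ from each other, from $nU$ and from the endpoints. This follows from the Poisson limit and the intensity formula.
- We have $\sup_{[0,\pi n]}|\zeta'|\le L^{3/4}$. So moving to the nearest point of $n\Omega$ changes $\zeta$ by $o(1/L)$.

Hence $\Pi(y)$ lies between the numbers of upcrossings of the two levels, and it converges to $\operatorname{Poisson}(\alpha)$. Since $\Pi$ is monotone in $y$, a change of level by $O(1/L)$ leaves it unchanged with probability tending to one.

*Theorem 1.* Each $U_j$ has diameter below $\Delta$, and $\sigma_n\le1$. Therefore $k_G(y)\le K+\Pi(y-1/L)$, which proves (i).

For (ii), evaluate $G$ at the grid point nearest to $\omega_j$. By (15), (19) and Lemma 3(a), its modulus is at least $(1+c)\sqrt L-O_P(1)$, whereas $y=\sqrt L+o(1)$. These $K$ grid points are $\Delta$-separated. □

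*Theorem 2.* By Lemma 3(b), $\sigma_n=1$ and $J_n=J(\omega_j)+O(L^{-2})$ on $U_j$. Since $nU_j$ has length $O(L^7)$, we have $\sup_{nU_j}|\zeta|=O_P(\sqrt{\ln L})$. So with probability tending to one, $U_j$ contains no exceedance if $d_j\le\sqrt L$, and contains one if $d_j\ge2\sqrt L$.

In the remaining range, write $u=n(\omega-\omega_j)$. For $|u|\ge L^{-1/8}$, the modulus of the mean of $G$ is at most $d_j/\sqrt2-cL^{1/4}$, a deficit that the noise cannot make up. For $|u|\le L^{-1/8}$, we have $\zeta(n\omega)=\zeta(n\omega_j)+o_P(1)$ uniformly. Consequently
$$\sqrt2\max_{U_j\cap\Omega}|G|=d_j+Z_j+o_P(1),\qquad Z_j=\sqrt2\operatorname{Re}\big(e^{-i\phi_j'}\zeta(n\omega_j)\big).$$

Now $\sqrt2\,y=\sqrt{2L}+o(1)$, the sets $U_j$ are more than $\Delta$ apart, and the noise peaks stay away from them. So with probability tending to one,
$$k_G(y)=\sum_j\mathbf 1\{Z_j>-z_j\}+\Pi(y).$$

The $Z_j$ are jointly Gaussian and standard normal, with correlations $O(L^{-7})$. To separate them from $\Pi$, decompose $\zeta$ into its conditional mean given $\zeta(n\omega_1),\dots,\zeta(n\omega_K)$ and an independent remainder. Replace the conditional mean by an independent copy.

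The new process has the law of $\zeta$ and is independent of the $Z_j$. Because $\rho(u)=O(1/|u|)$, it differs from $\zeta$ by $O_P(L^{-7})$ uniformly outside $nU$. It therefore has the same value of $\Pi(y)$ with probability tending to one. This proves (6). □

### E. Proof of Theorem 3

Subtracting the deterministic signal, we may assume that it is zero. Write $d=d_n$. For a Fourier frequency $\omega\in\mathcal B$, let $\mathbf v=(v_t)$ be the added sinusoid, extended by zero outside $1,\dots,n$. Then $|v_t|=O(\sqrt{L/n})$. Put $S^\circ_\omega=\sum_tv_ts_t$. Orthogonality of the Fourier sinusoids and rapid decay of the autocovariances of $s$ give

$$\mathbb E[S_\omega^\circ S_{\omega'}^\circ]=d^2\mathbf 1_{\omega=\omega'}+O(L/n). \tag{20}$$

Take $\psi$ from (R3) with $A=2$, the corresponding $B$, and $k=\lfloor n^{1/(100(B+1))}\rfloor$. Convolve it with a Gaussian kernel of standard deviation $1/n$. It is then a test function of size at most $k^B$, with polynomially bounded second derivatives and $L^2$ error $O(k^{-2})$. Let $\psi_t$ be its output at time $t$, and put
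$$S_\omega=\sum_tv_t(\psi_t-\mathbb E\psi_t).$$

By (14), $\|S_\omega-S^\circ_\omega\|_{L^2}=O(\sqrt L\,k^{-3/2})$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$ and $|\chi'|\le2$, equal to one for $|x|\le C_1L$ and zero for $|x|\ge C_1L+1$.

**Lemma 6:** *For a sufficiently large constant $C_1\ge1$, uniformly in $\omega$ and in measurable $f:\mathbb R^n\to[0,1]$,*
$$\mathbb Ef(\xi+\mathbf v)=\mathbb E\big[f(\xi)\,\chi(S_\omega)\,e^{S_\omega-d^2/2}\big]+O(n^{-c}).$$
*Moreover $\Pr[|S_\omega|>C_1L]=O(n^{-2C_1})$.*

*Proof:* We omit the subscript $\omega$ and first establish three estimates.

Given $A$, condition (R3) approximates $s_t$ to within $O(n^{-A})$ in $L^2$ by a function of polynomial size with window $\lfloor n^{1/50}\rfloor$. By (R2), this remains true after clipping at height $n^{1/100}$. Up to an $L^2$ error of arbitrarily small polynomial order, $S^\circ$ and $S-S^\circ$ are thus admissible sums. Their parameters $v$ are $O(L)$ and, by (14), $O(Lk^{-3})$. Lemma 1 gives, with overwhelming probability,

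$$|S-S^\circ|\le2/k. \tag{21}$$

Together with (21), Lemma 1 applied to $S^\circ$ gives $\Pr[|S|>C_1L]=O(n^{-cC_1^2})$. This is the stated tail bound for large $C_1$.

Let $\partial_{\mathbf v}$ be the derivative in direction $\mathbf v$. By (R1) and (20),
$$\mathbb E\,\partial_{\mathbf v}S=\mathbb E[SS^\circ]=d^2+O(n^{-c}).$$
Also $n\,\partial_{\mathbf v}S=\sum_tnv_t\sum_jv_{t+j}\partial_j\psi_t$, whose summands are $O(Lk^{B+1})=o(n^{1/50})$. So $\sqrt n\,(\partial_{\mathbf v}S-\mathbb E\,\partial_{\mathbf v}S)$ is admissible. Lemma 1 gives, with overwhelming probability,

$$|\partial_{\mathbf v}S-d^2|\le n^{-c}. \tag{22}$$

Now let $f$ be a test function with values in $[0,1]$. For $0\le\lambda\le1$ put
$$Q_\lambda=\chi(S)e^{\lambda S-\lambda^2d^2/2},\qquad u(\lambda)=\mathbb E\big[f(\xi+(1-\lambda)\mathbf v)\,Q_\lambda\big].$$
Differentiate in $\lambda$, and use (R1) to move the derivative off $f$. This gives
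$$u'(\lambda)=\mathbb E\big[f\cdot(\partial_{\mathbf v}Q_\lambda-S^\circ Q_\lambda+\partial_\lambda Q_\lambda)\big],$$
where the expression in parentheses equals
$$Q_\lambda\big\{S-S^\circ+\lambda(\partial_{\mathbf v}S-d^2)\big\}+\chi'(S)\,\partial_{\mathbf v}S\;e^{\lambda S-\lambda^2d^2/2}.$$

On the support of $\chi$, the exponential is at most $en^{C_1}$. By Cauchy–Schwarz, the events on which (21) or (22) fails therefore contribute negligibly. By the tail bound, the term with $\chi'$ contributes $O(Ln^{-C_1})$. Hence
$$|u'(\lambda)|\le Cn^{-c}(1+\mathbb EQ_\lambda).$$

For $f=1$ we have $u(\lambda)=\mathbb EQ_\lambda$ and $u(0)\le1$, so Grönwall's inequality gives $\mathbb EQ_\lambda\le2$ for large $n$. For general $f$ we conclude that $|u(1)-u(0)|=O(n^{-c})$.

Finally, $u(0)=\mathbb Ef(\xi+\mathbf v)+O(n^{-2C_1})$. These bounds do not involve the derivatives of $f$, so they extend to all measurable $f$ with values in $[0,1]$. □

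Let $M\asymp n$ be the number of Fourier frequencies in $\mathcal B$, and put
$$\Lambda=\frac1M\sum_\omega\chi(S_\omega)e^{S_\omega-d^2/2}.$$
Averaging Lemma 6 gives $P_1(E)=\mathbb E[\mathbf 1_E\Lambda]+o(1)$ uniformly in $E$. It remains to prove that

$$\Lambda\ge\Phi(\sqrt{2L}-d)-o_P(1). \tag{23}$$

Passing to a subsequence, we may assume that the deterministic term converges to a positive limit, since otherwise there is nothing to prove.

With probability tending to one, all the factors $\chi(S_\omega)$ equal one. The $S_\omega$ are admissible, and their covariance row sums are $O(Lk)\le n^{1/50}$. By (20), their covariances are within $O(n^{-c})$ of those of $(dZ_\omega)$, where the $Z_\omega$ are independent standard normal variables. A fixed smooth step function of $\ln(M^{-1}\sum_\omega e^{S_\omega-d^2/2})$ has $M_1,M_2,M_3=O(1)$. By Lemma 2, it suffices to prove (23) for $M^{-1}\sum_\omega e^{dZ_\omega-d^2/2}$.

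Keep only the terms with $Z_\omega\le y$, where $y=\sqrt{2\ln M}=\sqrt{2L}+o(1)$. The resulting average has mean $\Phi(y-d)$ and variance at most
$$e^{d^2-y^2/2}\,\Phi(y-2d).$$
For $d\le0.6y$ the first factor tends to zero. For $d>0.6y$, the Gaussian tail bound shows that the variance is at most $e^{-(d-y)^2}/(2d-y)$, which also tends to zero. Chebyshev's inequality proves (23), and Theorem 3 follows. □
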